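\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\WALK}{\mathrm{WALK}}
\newcommand{\MWALK}{\mathrm{MWALK}}

\title{Homogeneous Circuit Lower Bounds Beyond the Degree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The degree bound of Strassen and Baur--Strassen shows that explicit polynomials of degree $d$ in $n$ variables need $\Omega(n\log d)$ multiplications, and it cannot show more. Brand, Kaski, and Wang recently proposed to obtain lower bounds from the ideal generated by the first layer of multiplications.

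We use ideals generated at all layers, and go past the degree bound for homogeneous circuits over every field. For $d$ up to a small constant times $\log n$, a bilinear form in the $d$th power of an explicit sparse symbolic $n\times n$ matrix has homogeneous multiplicative complexity $\Theta(nd)$. A related explicit polynomial in $n$ variables, of degree $d\leq n$, has homogeneous multiplicative complexity $\Theta(n\log^2 n)$. The latter bound extends to inhomogeneous circuits of formal degree at most $d+d^{1-\epsilon}$. Both lower bounds persist when an arbitrary bilinear map costs only the number of its inputs.

For circuits of arbitrary formal degree, we prove a hierarchy theorem for multiplicative depth. For every constant $d\geq 7$, an explicit polynomial of degree $d$ takes $O(n)$ multiplications at depth $\lceil d/2\rceil$, and $n^{1+\Omega(1/\delta)}$ multiplications at every smaller depth $\delta$. We obtain no new bound for circuits that are unrestricted in both formal degree and depth.
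\end{abstract}

\maketitle

\section{Introduction}

In 1973, Strassen~\cite{Strassen} used B\'ezout's theorem to bound the number of multiplications in a computation from below. Together with the derivative inequality of Baur and Strassen~\cite{BS}, his argument applies to the \emph{multiplicative complexity} $L(f)$ of a single polynomial $f$ over a field $\F$. This is the number of multiplications needed to compute $f$ when linear operations are free. All logarithms below are to base two.

\begin{theorem}[Strassen~\cite{Strassen}; Baur and Strassen~\cite{BS}]\label{thm:bs}
If $d\geq 2$ is nonzero in $\F$, then
\[
L(X_1^d+\cdots+X_n^d)\geq \frac n3\log(d-1)\,.
\]
\end{theorem}

The method stops at $n\log d$, because the graph of a polynomial map of degree $d$ in $n$ variables has degree at most $d^n$. It gives nothing more for the \emph{homogeneous} multiplicative complexity $H(f)\geq L(f)$, for which every intermediate product must be homogeneous.

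Powers of sparse matrices show what the method misses. Let $G$ be a simple graph on $[n]=\{1,\ldots,n\}$ with adjacency matrix $A$. With a diagonal matrix $X$ and two vectors $U,W$ of indeterminates, consider the \emph{walk polynomial}
\begin{equation}\label{eq:walk}
\WALK_{G,d}=U^{\top}(AX)^{d-2}AW=\sum_{(v_1,\ldots,v_d)}U_{v_1}X_{v_2}\cdots X_{v_{d-1}}W_{v_d}\,,
\end{equation}
where the sum is over the walks on $d$ vertices in $G$. Repeated matrix--vector multiplication evaluates \eqref{eq:walk} homogeneously with $(d-1)n$ multiplications. Repeated squaring is much shallower, but it fills in the matrix. The degree bound does not rule out an algorithm with the advantages of both.

Brand, Kaski, and Wang~\cite{BKW} suggested a different source of lower bounds. The output of a homogeneous circuit lies in the ideal generated by its products of two linear forms. Hence $H(f)$ is at least the \emph{two-slice strength} $S_{d-2,1,1}(f)$, the least number of such products that generate an ideal containing $f$. Their intended application, the hyperclique conjecture, has since been refuted~\cite{Fischer,ALPPW,CIMY}. In this paper we show that ideals generated inside a circuit do yield explicit superlinear lower bounds.

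\subsection*{Our Results}

Call $G$ an \emph{$(r,\alpha)$-graph} if it has no cycle of length at most $2r-2$ and each of its independent sets contains less than an $\alpha$ fraction of the vertices. For infinitely many $n$, there is an explicit $n$-vertex graph of bounded degree that is an $(r,1/128)$-graph for all $r\leq(\log n)/49$; see Section~\ref{sect:degree}.

Our second polynomial combines walk polynomials at many scales. Let $G$ have $m$ vertices, put $n=m^2$, and let $G_1,\ldots,G_m$ be disjoint copies of $G$ whose vertex sets partition $[n]$. For an integer $P\geq1$, obtain $w_{c,P}$ from $\WALK_{G_c,r}$ by the substitution
\[
U_v\mapsto U_vX_v^{P-1}\,,\qquad X_v\mapsto X_v^P\,,\qquad W_v\mapsto W_vX_v^{P-1}\,.
\]
Writing $e_k$ for the elementary symmetric polynomial of degree $k$, define
\begin{equation}\label{eq:mwalk}
\MWALK_{G,r,t}=\sum_{i=0}^{t}e_{2^{t-i}}\bigl(w_{1,2^i},\ldots,w_{m,2^i}\bigr)\,.
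\end{equation}
This is a homogeneous polynomial of degree $r2^t$ in $3n$ variables.

The lower bounds tolerate some inhomogeneity. For an integer $\sigma\geq0$, let $H_\sigma(f)$ be the least number of multiplications in a circuit for $f$, homogeneous or not, whose formal degree is at most $\deg f+\sigma$. Thus $L(f)\leq H_\sigma(f)\leq H(f)$.

\begin{theorem}[Main; Tight bounds for homogeneous multiplicative complexity]\label{thm:main}
Over every field and for every $\sigma\geq0$, the following hold.
\begin{enumerate}
\item If $d\geq5$ and $G$ is a $(d,1/128)$-graph on $n$ vertices, then $f=\WALK_{G,d}$ satisfies
\[
\frac{n}{256}\left\lfloor\frac{d-1}{2\sigma+4}\right\rfloor\leq H_\sigma(f)\leq H(f)\leq nd\,.
\]
\item If $r\geq16$, $G$ is an $(r,1/128)$-graph on $m$ vertices, $1\leq2^t\leq m/64$, and $n=m^2$, then $f=\MWALK_{G,r,t}$ satisfies
\[
2^{-14}\,nr\bigl(t+1-\log(\sigma+1)\bigr)\leq H_\sigma(f)\leq H(f)\leq 2nr(t+1)\,.
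\]
\end{enumerate}
\end{theorem}

By part (1), repeated matrix--vector multiplication on these graphs is optimal among homogeneous circuits, up to a constant factor. The dependence on $d$ is exponentially larger than in Theorem~\ref{thm:bs}. In part (2), we may take $r=\lfloor(\log m)/49\rfloor$ and $t=\lfloor\log(m/64)\rfloor$, which gives the following.

\begin{corollary}\label{cor:log2}
For infinitely many $n$, there is an explicit homogeneous polynomial $f$ in $3n$ variables, of degree $d\leq n$, with $H(f)=\Theta(n\log^2n)$ over every field. For every fixed $\epsilon>0$, the same bound holds for $H_\sigma(f)$ when $\sigma\leq d^{1-\epsilon}$.
\end{corollary}

Here \emph{explicit} means that a circuit for $f$ can be constructed in time polynomial in $n$.

Our second result places no restriction on formal degree. Let $L_\delta(f)$ be the least number of multiplications in a circuit for $f$ that has at most $\delta$ multiplications on every path, with $L_\delta(f)=\infty$ if there is no such circuit. Multiplications have fan-in two. Linear operations count towards neither size nor depth.

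\begin{theorem}[Tradeoff between multiplications and multiplicative depth]\label{thm:depth}
Let $d\geq5$, let $\alpha\leq1/16$, and let $G$ be a $(d,\alpha)$-graph on $n$ vertices. Over every field, $f=\WALK_{G,d}$ satisfies $L_{\lceil d/2\rceil}(f)\leq nd$ and
\[
L_\delta(f)\geq\frac n{32}\Bigl(\frac1{8\alpha}\Bigr)^{\left\lfloor\frac{d-3}{2\delta-2}\right\rfloor}\qquad\text{for all }2\leq\delta<\lceil d/2\rceil\,.
\]
\end{theorem}

\begin{corollary}[Depth hierarchy at constant degree]\label{cor:hierarchy}
There is an absolute constant $c>0$ with the following property. For every $d\geq7$ and infinitely many $n$, an explicit polynomial $f$ of degree $d$ in $3n$ variables satisfies, over every field,
\[
L_{\lceil d/2\rceil}(f)\leq nd\qquad\text{and}\qquad L_\delta(f)\geq n^{1+c/\delta}\quad\text{for all }2\leq\delta<\lceil d/2\rceil\,.
\]
\end{corollary}

Thus, removing a single layer of multiplications can cost a polynomial factor. The depth reduction of Valiant, Skyum, Berkowitz, and Rackoff~\cite{VSBR} reaches multiplicative depth $O(\log d)$ with a polynomial increase in size. By Corollary~\ref{cor:hierarchy}, this increase in the number of multiplications cannot be replaced by a factor that depends only on $d$.

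Two qualifications are in order. First, we do not improve Theorem~\ref{thm:bs} for $L$ itself, and we prove no superlinear bound on the two-slice strength of a single explicit polynomial. Second, a superlinear lower bound for matrix multiplication in unrestricted circuits has recently been claimed. We compare it with our results under related work.

\subsection*{Overview of Techniques and a Proof of Theorem~\ref{thm:main}}

Following~\cite{BKW}, we model a circuit as a \emph{multiplication sequence} $\Phi=(f_1,\ldots,f_\ell)$ of \emph{length} $\ell$. Here $f_j=s_jt_j$, where the \emph{operands} $s_j,t_j$ are linear combinations of $1$, the variables, and $f_1,\ldots,f_{j-1}$. The sequence \emph{computes} every linear combination of $1$, the variables, and $f_1,\ldots,f_\ell$.

To define formal degree, give each operand a positive integer \emph{label}, and let the \emph{formal degree} of $f_j$ be the sum of the labels of $s_j$ and $t_j$. An operand with label $a$ may use only those earlier products whose formal degree is at most $a$. For $e\geq1$, a polynomial is \emph{computed in formal degree $e$} if it is a linear combination of $1$, the variables, and products of formal degree at most $e$. In a homogeneous sequence, we discard the products with a constant operand and label each operand by its degree.

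Let $V_{a,b}$ be the span of all operands that have label $a$ and are multiplied by an operand with label $b$. The \emph{operand dimension} of $\Phi$ is
\begin{equation}\label{eq:opdim}
D(\Phi)=\sum_{a,b\geq1}\dim V_{a,b}\leq2\ell\,.
\end{equation}
The lower bounds of Theorem~\ref{thm:main} will be proved for $D(\Phi)/2$. This measure can be much smaller than the length: forming all products of $p$ operands of one label with $q$ operands of another adds at most $p+q$ to it. An arbitrary bilinear map therefore costs only the number of its inputs. In particular, every cubic form in $n$ variables has a homogeneous sequence with $D(\Phi)\leq3n$.

We change the approach of~\cite{BKW} in two ways. First, we cover many polynomials at once. Split the variables as $X=(X_1,\ldots,X_n)$ and $Y$; in our examples $Y=(U,W)$. For $f\in\F[X,Y]$ homogeneous of degree $d$, let the \emph{coefficient ideal} $J_k(f)\subseteq\F[X]$ be generated by the coefficients in $f$ of the $Y$-monomials of degree $k$. These coefficients are forms of degree $d-k$.

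Second, we allow generators of every degree and charge less for those of high degree. For an ideal $J\subseteq\F[X]$ and $0<z<1$, define the \emph{weighted strength}
\[
S_z(J)=\inf\Bigl\{\sum_{i=1}^sz^{\deg g_i}\ :\ g_1,\ldots,g_s\text{ are forms of positive degree and }J\subseteq(g_1,\ldots,g_s)\Bigr\}\,.
\]
A circuit contains many different families of generators that cover $J_k(f)$, and each operand of low degree belongs to only a few of them. This gives our main lemma.

\begin{lemma}[Main; Lower bound from weighted strength]\label{lem:cut}
Let $f\in\F[X,Y]$ be homogeneous of degree $d$, and let $\Phi$ compute $f$ in formal degree $d+\sigma$. For all $1\leq k<d$ and $0<z<1$, we have
\[
\left\lfloor\frac{d-1}{2(k+\sigma)}\right\rfloor\cdot S_z\bigl(J_k(f)\bigr)\leq\sum_{a,b\geq1}a\,z^a\dim V_{a,b}\,.
\]
\end{lemma}

The dimension of a variety cannot give a useful bound on $S_z$, since $n$ generators of very high degree already cut out the origin at negligible cost. We use Hilbert series instead. Call an ideal $J\subseteq\F[X]$ \emph{$(\eta,P)$-dense} if it contains $\prod_{v\in T}X_v^P$ for every $T\subseteq[n]$ with $|T|\geq\eta n$.

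\begin{lemma}[Dense ideals have large weighted strength]\label{lem:dense}
Let $J\subseteq\F[X_1,\ldots,X_n]$ be an ideal.
\begin{enumerate}
\item If $J$ is $(1/32,P)$-dense for an integer $P\geq1$, then $S_z(J)\geq n/16$ for $z=2^{-1/(8P)}$.
\item If $J$ is $(\eta,1)$-dense with $0<\eta\leq1/8$, then $S_z(J)\geq\eta n/4$ for $z=4\eta$.
\end{enumerate}
\end{lemma}

The graphs enter only through the next lemma.

\begin{lemma}[Coefficient ideals of walk polynomials]\label{lem:walks}
\leavevmode
\begin{enumerate}
\item If $d\geq3$ and $G$ is a $(d,\alpha)$-graph, then $J_2(\WALK_{G,d})$ is $(2\alpha,1)$-dense.
\item Under the hypotheses of Theorem~\ref{thm:main}(2), for $0\leq i\leq t$ and $k=2^{t-i+1}$, the ideal $J_k(\MWALK_{G,r,t})$ is $(1/32,2^i)$-dense.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varphi(u)=u2^{-u}$, so that $\varphi(u)\leq1$ for all $u\geq0$. Let $\Phi$ have length $\ell$ and compute $f$ in formal degree $\deg f+\sigma$.

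For (1), the ideal $J_2(f)$ is $(1/64,1)$-dense, and hence $(1/32,1)$-dense. Lemmas~\ref{lem:cut} and~\ref{lem:dense}(1) with $k=2$ and $z=2^{-1/8}$ give
\[
\left\lfloor\frac{d-1}{2\sigma+4}\right\rfloor\frac n{16}\leq\sum_{a,b}8\varphi(a/8)\dim V_{a,b}\leq8D(\Phi)\leq16\ell\,.
\]
The upper bound was noted after \eqref{eq:walk}.

For (2), write $d=r2^t$. Call $i\in\{0,\ldots,t\}$ \emph{good} if $2^{t-i+1}\geq\sigma$. There are $\tau\geq t+1-\log(\sigma+1)$ good indices. For a good $i$, put $P=2^i$ and $k=2^{t-i+1}$. Since $r\geq16$, we have
\[
\left\lfloor\frac{d-1}{2(k+\sigma)}\right\rfloor\geq\left\lfloor\frac{d-1}{4k}\right\rfloor\geq\frac d{4k}-1=\frac{rP}8-1\geq\frac{rP}{16}\,.
\]
Apply the three lemmas with $z=2^{-1/(8P)}$ and divide by $8P$ to obtain
\begin{equation}\label{eq:scale}
2^{-11}nr\leq\sum_{a,b}\varphi\bigl(a/2^{i+3}\bigr)\dim V_{a,b}\,.
\end{equation}
Each operand contributes substantially to only a few scales. Indeed, $\varphi(u)\leq2\int_{u/2}^u2^{-v}\,dv$, and for fixed $a$ the intervals $[u/2,u]$ with $u=a/2^{i+3}$ have disjoint interiors. Therefore $\sum_i\varphi(a/2^{i+3})\leq2/\ln2<3$. Summing \eqref{eq:scale} over the good indices yields $2^{-11}nr\tau\leq3D(\Phi)\leq6\ell$, which implies the lower bound.

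For the upper bound, process the scales $P=1,2,\ldots,2^t$ in order. The powers $X_v^{P-1}$ and $X_v^P$ take at most $2n$ multiplications given those of the previous scale. The products $U_vX_v^{P-1}$ and $W_vX_v^{P-1}$ take at most $2n$ more, and $w_{1,P},\ldots,w_{m,P}$ then take $(r-1)n$. The recurrence
\[
e_j(w_1,\ldots,w_c)=e_j(w_1,\ldots,w_{c-1})+w_c\,e_{j-1}(w_1,\ldots,w_{c-1})
\]
gives the corresponding summand of \eqref{eq:mwalk} with at most $m2^t\leq n$ further multiplications. All products are homogeneous, and each scale costs at most $(r+4)n\leq2rn$.
\end{proof}

After a discussion of related work, Section~\ref{sect:degree} proves Lemmas~\ref{lem:cut}, \ref{lem:dense}, and~\ref{lem:walks}. Section~\ref{sect:depth} proves Theorem~\ref{thm:depth} and Corollary~\ref{cor:hierarchy}.

\subsection*{Related Work}

The closest precursor of Theorem~\ref{thm:main} is Kumar's $\Omega(nd)$ bound for homogeneous algebraic branching programs~\cite{Kumar}; see also~\cite{CKSV,GGIL}. There, every layer generates an ideal containing the output, and a dimension argument shows that every layer is large. We take the summation over layers from this work, and the use of ideals with more than $n$ generators from~\cite{BKW}. The additional difficulty with circuits is that a product of two operands of high degree skips many layers. Weighted strength makes such operands almost free to include in an ideal. For homogeneous \emph{noncommutative} circuits, bounds of order $nd$ are due to Chatterjee and Hrube\v s~\cite{CH}.

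Bounds of the form $n^{1+\Omega(1/\delta)}$ for circuits of depth $\delta$ go back to Shoup and Smolensky~\cite{SS} and Raz~\cite{Raz}; see also~\cite{Narayanan}. They too study the coefficients of a polynomial with respect to some of its variables. Their bounds count wires, and linear gates contribute to the depth. Theorem~\ref{thm:depth} allows arbitrary linear operations for free, and it comes with a linear upper bound at depth $\lceil d/2\rceil$.

Hilbert functions of ideals also underlie Kayal's method of shifted partial derivatives~\cite{Kayal}. Inequality \eqref{eq:onestep} below is classical and is the basic step in Fr\"oberg's work~\cite{Froberg}. Evaluating such inequalities at a real point is familiar from the Golod--Shafarevich theorem. The average over offsets in the proof of Lemma~\ref{lem:cut} is an instance of the shifting technique~\cite{Baker}.

Bringmann and Gorbachev~\cite[Section~1]{BG} report a recently claimed lower bound for rectangular matrix multiplication in the arithmetic circuit model, which would imply $\omega>2$. We have not verified this claim and do not use it. If correct, it gives an explicit cubic with $L(f)\geq n^{1+\Omega(1)}$, which is a larger bound than Corollary~\ref{cor:log2} and applies to unrestricted circuits. Our results are of a different kind. They give tight bounds for polynomials of quasi-linear complexity, they separate consecutive depths, and Theorem~\ref{thm:main} holds for operand dimension, which is linear for every cubic. Apart from that claim, we know of no earlier explicit bound beyond $n\log d$ for homogeneous commutative circuits.

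\section{Weighted Strength and Homogeneous Multiplicative Complexity}\label{sect:degree}

We begin with notation and the two external tools that we need, and then prove the three lemmas in turn.

\subsection*{Preliminaries---degrees, Hilbert series, and graphs}

\subsubsection*{Degrees Modulo an Ideal.}
Let $I\subseteq\F[X]$ be a homogeneous ideal. The ring $(\F[X]/I)[Y]$ is graded by degree in $X$. For $g\in\F[X,Y]$, write $\deg_Ig$ for the largest $X$-degree in which the image of $g$ has a nonzero component. We set $\deg_Ig=-\infty$ if the image is zero. Then
\[
\deg_I(g+h)\leq\max(\deg_Ig,\deg_Ih)\qquad\text{and}\qquad\deg_I(gh)\leq\deg_Ig+\deg_Ih\,.
\]

\subsubsection*{Hilbert Series.}
For a graded quotient $R$ of $\F[X]$, put $h_R(z)=\sum_{j\geq0}z^j\dim R_j$. This series converges for $0<z<1$. If $g$ is a form of degree $a\geq1$, then $\dim(gR)_j\leq\dim R_{j-a}$ for all $j$, and so
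\begin{equation}\label{eq:onestep}
h_{R/gR}(z)\geq(1-z^a)\,h_R(z)\,.
\end{equation}
We use two standard facts; see~\cite[Chapters~2 and~4]{BH}. First, $n$ forms of positive degree in $n$ variables that generate an ideal of finite codimension are a regular sequence. Second, the quotient of $\F[X]$ by a regular sequence of forms of degrees $a_1,\ldots,a_c$ has Hilbert series $(1-z)^{-n}\prod_{i=1}^c(1-z^{a_i})$. We also use that $1-u\geq4^{-u}$ for $0\leq u\leq1/2$.

\subsubsection*{Graphs.}
Let $p<q$ be primes congruent to $1$ modulo $4$, with $p$ a square modulo $q$. Lubotzky, Phillips, and Sarnak~\cite{LPS} construct an explicit $(p+1)$-regular graph $G_{p,q}$ on $n=q(q^2-1)/2$ vertices, with girth at least $2\log_pq$ and independence number at most $2\sqrt p\,n/(p+1)$. Consequently,
\begin{equation}\label{eq:lps}
G_{p,q}\text{ is an }(r,2/\sqrt p)\text{-graph for all }2\leq r\leq\log_pq\,.
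\end{equation}
By quadratic reciprocity, every prime $q\equiv1\pmod{4p}$ is admissible, and there are infinitely many such primes by Dirichlet's theorem. For $p=65537$ we have $2/\sqrt p<1/128$ and $\log_pq\geq(\log n)/49$. These are the graphs used in the introduction.

\subsection*{Cutting a Multiplication Sequence}

We place checkpoints on the axis of formal degrees. When an operand carries its partner past a checkpoint, we put the top-degree part of that operand into an ideal. Modulo this ideal, the circuit loses one unit of degree at every checkpoint.

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Put $j=k+\sigma$ and $\Lambda=\lfloor(d-1)/(2j)\rfloor$. We may assume that $\Lambda\geq1$. Fix an offset $\theta\in\{2,\ldots,\Lambda+1\}$. The \emph{checkpoints} are the integers
\[
\theta\,,\quad\theta+\Lambda\,,\quad\theta+3\Lambda\,,\quad\theta+5\Lambda\,,\quad\ldots\,.
\]
Let $\nu(e)$ be the number of checkpoints that are at most $e$. For every $i\geq1$, we have
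\begin{equation}\label{eq:nu}
\nu(e)\leq i\quad\Longleftrightarrow\quad e\leq\theta-1+(2i-1)\Lambda\,.
\end{equation}
Say that the ordered pair $(a,b)$ is \emph{cut} if $\nu(a+b)>\nu(b)$.

Every $v\in V_{a,b}$ has total degree at most $a$. Its part of $X$-degree $a$ therefore involves no variable from $Y$, and we denote this part by $\pi_a(v)\in\F[X]$. Let $I=I_\theta$ be the ideal generated by the spaces $\pi_a(V_{a,b})$ over all cut pairs $(a,b)$. Each cut pair contributes at most $\dim V_{a,b}$ generators, all of degree $a$.

We claim that
\begin{equation}\label{eq:claim}
\deg_Ig\leq e-\nu(e)\qquad\text{whenever $\Phi$ computes $g$ in formal degree $e$.}
\end{equation}
The function $e-\nu(e)$ is nondecreasing on the positive integers, and its value at $e=1$ is $1$ because $\theta\geq2$. Hence constants and variables satisfy \eqref{eq:claim}, and it suffices to prove \eqref{eq:claim} for each product in $\Phi$ at its own formal degree. We do so by induction along the sequence. Consider a product $st$ whose operands have labels $a$ and $b$. By the inductive hypothesis, $\deg_Is\leq a-\nu(a)$ and $\deg_It\leq b-\nu(b)$.

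In the first case, one of $(a,b)$ and $(b,a)$ is not cut. By symmetry, say that $(a,b)$ is not cut. Then $\nu(a+b)=\nu(b)$, and so $\deg_I(st)\leq a+b-\nu(a+b)$.

In the second case, both pairs are cut. Then $\pi_a(s)$ and $\pi_b(t)$ lie in $I$. With $i=\max(1,\nu(a))$ and $i'=\max(1,\nu(b))$, we thus have $\deg_Is\leq a-i$ and $\deg_It\leq b-i'$. By \eqref{eq:nu} and $\theta-1\leq\Lambda$,
\[
a+b\leq2(\theta-1)+(2i+2i'-2)\Lambda\leq\theta-1+\bigl(2(i+i')-1\bigr)\Lambda\,.
\]
Hence $\nu(a+b)\leq i+i'$, and again $\deg_I(st)\leq a+b-\nu(a+b)$. This proves \eqref{eq:claim}.

Now $d+\sigma\geq2j\Lambda+1\geq\theta+(2j-1)\Lambda$, so \eqref{eq:nu} gives $\nu(d+\sigma)\geq j+1$. By \eqref{eq:claim}, we get $\deg_If\leq d-k-1$. The part of $f$ of $X$-degree $d-k$ therefore vanishes modulo $I$, which means that $J_k(f)\subseteq I_\theta$. It follows that
\[
S_z\bigl(J_k(f)\bigr)\leq\sum_{(a,b)\text{ cut}}z^a\dim V_{a,b}\,.
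\]
If $(a,b)$ is cut, then one of $b+1,\ldots,b+a$ is congruent to $\theta$ modulo $\Lambda$. This happens for at most $a$ of the $\Lambda$ offsets. Summing the last inequality over all offsets proves the lemma.
\end{proof}

\subsection*{Weighted Strength of Dense Ideals}

An ideal of finite codimension generated by forms of positive degree needs at least $n$ generators. The next lemma is a quantitative version of this fact: to contain every monomial of a moderate degree, the ideal needs many generators of low degree, or very many of high degree.

\begin{lemma}[Hilbert-series bound]\label{lem:hilbert}
Let $g_1,\ldots,g_s\in\F[X_1,\ldots,X_n]$ be forms of positive degrees $a_1,\ldots,a_s$. If the ideal $(g_1,\ldots,g_s)$ contains all monomials of degree $E$, then
\[
n\leq4\sum_{i=1}^sz^{a_i}+2E\log(1/z)\qquad\text{for all }1/2\leq z<1\,.
\]
\end{lemma}

\begin{proof}
Order the forms so that $z^{a_i}>1/2$ holds exactly for $i\leq c$. Then
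\begin{equation}\label{eq:low}
c\leq2\sum_{i\leq c}z^{a_i}\,,
\end{equation}
so we may assume that $c<n$.

We first reduce to the case in which $g_1,\ldots,g_c$ is a regular sequence. The conclusion depends only on the degrees, so we may extend $\F$ to an infinite field and vary $(g_1,\ldots,g_c)$ in the affine space of tuples of forms of degrees $a_1,\ldots,a_c$. The hypothesis says that the linear map
\[
\bigoplus_{i=1}^s\F[X]_{E-a_i}\to\F[X]_E\,,\qquad(u_1,\ldots,u_s)\mapsto\sum_{i=1}^su_ig_i
\]
is surjective. This is a nonempty Zariski-open condition on $(g_1,\ldots,g_c)$. For the same reason, it is an open condition that $(g_1,\ldots,g_c,X_{c+1},\ldots,X_n)$ contains all monomials of degree $1+a_1+\cdots+a_c$. This second condition is satisfied by $g_i=X_i^{a_i}$, and it makes $g_1,\ldots,g_c$ a regular sequence. Two nonempty open sets intersect, so we may assume that both conditions hold.

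Put $Q=\F[X]/(g_1,\ldots,g_c)$ and $R=\F[X]/(g_1,\ldots,g_s)$. Applying \eqref{eq:onestep} to $g_{c+1},\ldots,g_s$ gives
\[
h_R(z)\geq h_Q(z)\prod_{i>c}(1-z^{a_i})\geq h_Q(z)\cdot4^{-\sum_{i>c}z^{a_i}}\,.
\]
On the other hand, $R$ is a quotient of $Q$ that vanishes in all degrees from $E$ onwards. Hence
\[
h_R(z)\leq z^{-E}h_R(z^2)\leq z^{-E}h_Q(z^2)\,.
\]
Since $g_1,\ldots,g_c$ is a regular sequence and $1+z\geq\sqrt2$, we have
\[
\frac{h_Q(z^2)}{h_Q(z)}=\frac{\prod_{i\leq c}(1+z^{a_i})}{(1+z)^n}\leq(1+z)^{c-n}\leq2^{(c-n)/2}\,.
\]
Combining the last three displays and taking logarithms yields
\[
n-c\leq4\sum_{i>c}z^{a_i}+2E\log(1/z)\,.
\]
Adding \eqref{eq:low} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Suppose that $J\subseteq(g_1,\ldots,g_s)$ for forms of positive degrees $a_1,\ldots,a_s$, and put $\mu=\sum_iz^{a_i}$.

For (1), adjoin the $n$ generators $X_v^{32P}$, each of weight $z^{32P}=1/16$. Consider a monomial outside the enlarged ideal. All of its exponents are less than $32P$, and by density fewer than $n/32$ of them are at least $P$. Its degree is therefore less than $nP+32P\cdot n/32=2nP$. Lemma~\ref{lem:hilbert} with $E=2nP$ gives
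\[
n\leq4\Bigl(\mu+\frac n{16}\Bigr)+\frac{4nP}{8P}=4\mu+\frac{3n}4\,,
\]
so $\mu\geq n/16$.

For (2), let $R=\F[X]/(X_1^2,\ldots,X_n^2,g_1,\ldots,g_s)$. The quotient by the squares alone has Hilbert series $(1+z)^n$. Since $z\leq1/2$, inequality \eqref{eq:onestep} gives $h_R(z)\geq(1+z)^n4^{-\mu}$. By density, $R$ is spanned by multilinear monomials of degree less than $\eta n$, so
\[
h_R(z)\leq\sum_{j<\eta n}\binom njz^j\leq2^{\eta n}(1+z/2)^n\,.
\]
Moreover, $(1+z/2)/(1+z)\leq1-z/3\leq\exp(-4\eta/3)\leq2^{-3\eta/2}$. We conclude that $4^{-\mu}\leq2^{-\eta n/2}$, that is, $\mu\geq\eta n/4$.
\end{proof}

\subsection*{Density of the Coefficient Ideals}

\begin{proof}[Proof of Lemma~\ref{lem:walks}]
Let $G$ be an $(r,\alpha)$-graph, and let $T$ contain at least a $2\alpha$ fraction of its vertices. If $T$ induced a forest, then at least half of $T$ would form an independent set, which is too large. Hence $T$ contains a cycle. This cycle has length at least $2r-1$, so $T$ contains a path on distinct vertices $v_1,\ldots,v_r$.

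This path is the only walk on $r$ vertices from $v_1$ to $v_r$. Indeed, any such walk contains a path from $v_1$ to $v_r$ with at most $r-1$ edges. Two different paths of this kind would produce a cycle of length at most $2r-2$. The walk therefore contains our path, and it has no edges to spare.

For (1), take $r=d$. The coefficient of $U_{v_1}W_{v_d}$ in \eqref{eq:walk} is the monomial $X_{v_2}\cdots X_{v_{d-1}}$, which divides $\prod_{v\in T}X_v$.

For (2), put $P=2^i$ and let $T\subseteq[n]$ have size at least $m^2/32$. The copies $G_c$ that contain fewer than $m/64$ vertices of $T$ account for at most $m^2/64$ vertices of $T$. Hence at least $m/64\geq2^{t-i}$ copies contain $m/64$ or more vertices of $T$. Choose a set $C$ of $2^{t-i}$ such copies, and in each $c\in C$ choose a path $v^c_1,\ldots,v^c_r$ in $T$ as above.

The $Y$-monomial $\prod_{c\in C}U_{v^c_1}W_{v^c_r}$ has degree $k$. Since the copies have disjoint variables, it arises in \eqref{eq:mwalk} only from the term $\prod_{c\in C}w_{c,P}$ of the summand with index $i$. Its coefficient is
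\[
\prod_{c\in C}X_{v^c_1}^{P-1}X_{v^c_2}^P\cdots X_{v^c_{r-1}}^PX_{v^c_r}^{P-1}\,,
\]
which divides $\prod_{v\in T}X_v^P$.
\end{proof}

\section{Multiplicative Complexity at Bounded Multiplicative Depth}\label{sect:depth}

A multiplication sequence has \emph{depth} at most $\delta$ if its products can be placed in layers $1,\ldots,\delta$ so that each operand uses only products from earlier layers. We assume neither homogeneity nor a bound on formal degree in this section. For $g\in\F[X,Y]$, write $g^{[j]}$ for the part of $g$ of degree $j$ in $Y$.

In a shallow circuit, a variable from $Y$ takes part in only a few multiplications on its way to the output. To acquire a large degree in $X$, it must meet a factor of large degree. The following lemma makes this precise.

\begin{lemma}[Weighted strength at bounded depth]\label{lem:depth}
Let $f\in\F[X,Y]$ be homogeneous of degree $d$ and computed by a sequence of length $\ell$ and depth at most $\delta$. If $b\geq1$ is an integer with $(2\delta-2)b<d-2$, then
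\[
S_z\bigl(J_2(f)\bigr)\leq2\ell z^{b+1}\qquad\text{for all }0<z\leq1/2\,.
\]
\end{lemma}

\begin{proof}
Let $I\subseteq\F[X]$ be generated by the homogeneous components of degree greater than $b$ of $f_1^{[0]},\ldots,f_\ell^{[0]}$. These generators have total weight at most $\ell\sum_{a>b}z^a\leq2\ell z^{b+1}$. It remains to show that $J_2(f)\subseteq I$.

Let $g$ be a linear combination of $1$, the variables, and products in the first $h$ layers. We claim that
\[
\deg_Ig^{[0]}\leq b\,,\qquad\deg_Ig^{[1]}\leq hb\,,\qquad\deg_Ig^{[2]}\leq(2h-2)b\,.
\]
The first bound follows from the definition of $I$ and $b\geq1$. We prove the other two by induction on $h$. For $h=0$, the polynomial $g^{[1]}$ does not involve $X$, and $g^{[2]}=0$. For $h\geq1$, it suffices to consider a product $g=st$ in layer $h$. Then
\[
g^{[1]}=s^{[0]}t^{[1]}+s^{[1]}t^{[0]}\qquad\text{and}\qquad g^{[2]}=s^{[0]}t^{[2]}+s^{[1]}t^{[1]}+s^{[2]}t^{[0]}\,.
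\]
The inductive hypothesis gives $\deg_Ig^{[1]}\leq b+(h-1)b=hb$ and
\[
\deg_Ig^{[2]}\leq\max\bigl(b+(2h-4)b,\ 2(h-1)b\bigr)=(2h-2)b\,.
\]
This proves the claim. The polynomial $f^{[2]}$ is homogeneous of degree $d-2>(2\delta-2)b$ in $X$. It therefore vanishes modulo $I$, which says that $J_2(f)\subseteq I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
For the upper bound, put $a=\lceil d/2\rceil-1$. Compute the vectors $U^\top(AX)^a$ and $(AX)^{d-2-a}AW$ in parallel by repeated matrix--vector multiplication, and take their inner product. This uses $(d-1)n$ multiplications in $\lceil d/2\rceil$ layers.

For the lower bound, put $b=\lfloor(d-3)/(2\delta-2)\rfloor$. Since $\delta\leq(d-1)/2$, we have $b\geq1$, and clearly $(2\delta-2)b<d-2$. Let $z=8\alpha\leq1/2$. By Lemma~\ref{lem:walks}(1), the ideal $J_2(f)$ is $(2\alpha,1)$-dense. Lemmas~\ref{lem:dense}(2) and~\ref{lem:depth} now give
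\[
\frac{zn}{16}\leq S_z\bigl(J_2(f)\bigr)\leq2\ell z^{b+1}
\]
for every sequence of length $\ell$ and depth at most $\delta$ that computes $f$. Hence $\ell\geq nz^{-b}/32$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hierarchy}]
Let $p\geq2^{36}$ be any prime congruent to $1$ modulo $4$. By Linnik's theorem~\cite{Linnik}, the least prime congruent to $1$ modulo an integer $N\geq2$ is at most $N^{O(1)}$, with an absolute constant in the exponent. Let $q$ be this prime for $N=4p^d$. Then $q>p^d$, so by \eqref{eq:lps} the graph $G=G_{p,q}$ is a $(d,2/\sqrt p)$-graph. It has $n\leq p^{Cd}$ vertices for an absolute constant $C$.

Take $f=\WALK_{G,d}$, and let $2\leq\delta<\lceil d/2\rceil$. The integer $b=\lfloor(d-3)/(2\delta-2)\rfloor$ is at least $1$, and hence $b\geq(d-3)/(4\delta)\geq d/(8\delta)$. Theorem~\ref{thm:depth} gives the upper bound, and it also gives
\[
L_\delta(f)\geq\frac n{32}\Bigl(\frac{\sqrt p}{16}\Bigr)^b\geq n\Bigl(\frac{\sqrt p}{512}\Bigr)^b\geq np^{b/4}\geq n^{1+1/(32C\delta)}\,.\qedhere
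\]
\end{proof}

\begin{remark}
The exponential dependence on $d/\delta$ in Theorem~\ref{thm:depth} is correct for graphs of bounded degree $B$. Suppose that $2\lceil\log d\rceil+2\leq\delta\leq d$. Split the $d-2$ factors $AX$ into at most $\lfloor\delta/2\rfloor$ groups of at most $u=\lceil d/\lfloor\delta/2\rfloor\rceil$ factors each. The product of one group involves at most $nB^u$ monomials, all of which can be formed in $\lceil\log d\rceil$ layers. Applying the groups one after another then shows that $L_\delta(\WALK_{G,d})=O(ndB^u)$. For the graphs of Section~\ref{sect:degree} with $p=65537$, with $d\leq(\log n)/49$, and with $2\lceil\log d\rceil+2\leq\delta<\lceil d/2\rceil$, we obtain
\[
\frac n{32}\cdot2^{\Omega(d/\delta)}\leq L_\delta(\WALK_{G,d})\leq nd\cdot2^{O(d/\delta)}\,.
\]
\end{remark}

\begin{remark}
Consider the same graphs with $d\to\infty$. By Theorems~\ref{thm:main} and~\ref{thm:depth}, any circuits for $\WALK_{G,d}$ with $o(nd)$ multiplications must have multiplicative depth $\Omega(d/\log d)$, and their formal degree must exceed $d$ by an unbounded amount. We do not know whether such circuits exist. If they do, then homogenization has an unbounded overhead. If they do not, then the walk polynomial exceeds the degree bound for unrestricted circuits as well.
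\end{remark}

\end{document}
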